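# The Information Cost of Overfitting in Physics-Informed Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian certificates for physics-informed machine learning charge a posterior for its divergence $\mathrm{KL}$ from the prior and for the input-gradient energy $J$ of its loss. For $m$ samples, existing bounds have order $\sqrt{J\,\mathrm{KL}/m}$ and allow overfitting as soon as $\mathrm{KL}$ is of order $m$. We ask how much information a model of bounded energy actually needs in order to overfit, and determine the answer with sharp constants. On a uniformly sampled square, with no tail assumption on the loss, the generalisation gap is at most
$$\sqrt{\frac{J}{4\pi}\Big(\frac{\mathrm{KL}}{m^2}+\frac{\log m}{m}\Big)}+O\Big(\sqrt{\frac Jm}\Big),$$
and this is attained for every budget $\mathrm{KL}\ge2m$. In dimension $d\ge3$, a gap $a$ in a $[0,1]$-valued loss costs $(1+o(1))\frac{2a}{d-2}m\log m$ nats. We then replace the gradient energy by the PDE risk, and find the exact asymptotic cost of overfitting the observations under a semilinear elliptic or heat equation. For the heat equation in two space variables, this cost is quadratic in $m$.

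## 1 Introduction

Physics-informed machine learning (PIML; Karniadakis et al., 2021) fits a model to observations while penalising the residual of a partial differential equation (PDE). The models are often large, but their inputs are usually just a few space-time coordinates. It is therefore natural to measure complexity by how quickly the loss varies over the domain.

Gat et al. (2022) and Casado et al. (2024) used this idea in PAC-Bayes theory, and Nguyen, Habrard and Guedj (2026) developed it into computable certificates for PIML. The bounds in the last two works have order $\sqrt{J\,\mathrm{KL}/m}$, where $J$ is the posterior-averaged input-gradient energy. They permit a constant gap once the posterior holds a constant number of nats per sample. We ask whether this can happen: **how much information does a model of bounded energy need in order to overfit?**

Energy alone does not prevent overfitting. In two or more dimensions, a loss can be driven to zero at every sample point, at arbitrarily small energy, by cutting narrow holes in it. But narrow holes must be placed accurately, and accuracy costs information. The difficulty is to turn this observation into a bound for all priors and posteriors.

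We do so by changing the quantity to which the PAC-Bayes inequality is applied. At each sample point, we record the logarithm of the frequency cut-off needed to evaluate the loss there. This *resolution* has a bounded exponential moment for every loss, so its sum over the sample is at most $\mathrm{KL}+O(m)$. High-frequency contributions from different sample points are almost orthogonal, so the points must share a single energy budget.

We make three contributions. First, on the square we replace $\mathrm{KL}/m$ by $\mathrm{KL}/m^2$, and prove a lower bound with the same leading constant. Second, we find the sharp $m\log m$ threshold in higher dimensions. Third, we compute the information needed to overfit the observations at a given PDE risk. This quantifies one effect of physical constraints on the data-fidelity loss, an issue that Nguyen et al. leave open. The orders are summarised below; the cases in which overfitting is impossible are classical.

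| Energy held bounded | Overfitting impossible | Cost $\asymp m^2$ | Cost $\asymp m\log m$ |
|---|---|---|---|
| Input gradient, $d$ variables | $d=1$ | $d=2$ | $d\ge3$ (bounded loss) |
| Elliptic residual, $d$ variables | $d\le3$ | $d=4$ | $d\ge5$ |
| Heat residual, $n$ space variables | $n=1$ | $n=2$ | $n\ge3$ |

## 2 Preliminaries

### 2.1 Physics-informed risks

Let $\mu$ be the uniform distribution on $\Omega=[0,1]^d$, and let $\|\cdot\|$ be the $L^2(\mu)$ norm. Let $X_1,\dots,X_m$, with $m\ge2$, be i.i.d. from $\mu$, with empirical measure $\mu_m$.

A loss component assigns to each model $\theta$ a function $\ell_\theta\in C^1(\Omega)$, jointly measurable in $(\theta,x)$. Examples are the squared PDE residual, the squared error against a smooth solution, and the initial and boundary losses. Its risks and generalisation gap are
$$\mathcal R(\theta)=\mu\ell_\theta,\qquad\widehat{\mathcal R}(\theta)=\mu_m\ell_\theta,\qquad\mathrm{gen}(\theta)=\mathcal R(\theta)-\widehat{\mathcal R}(\theta).$$

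The prior $\pi_0$ is independent of the sample, while the posterior $\rho$ may depend on it. We write $\mathrm{KL}=D_{\mathrm{KL}}(\rho\|\pi_0)$. An argument $\rho$ denotes a posterior average, and
$$J(\rho)=\mathbb E_{\theta\sim\rho}\int_\Omega|\nabla_x\ell_\theta|^2\,d\mu .$$
Bounds are understood to be trivial when $J(\rho)$ or $\mathrm{KL}$ is infinite.

### 2.2 PAC-Bayes bounds with input-gradient complexity

Suppose that the cumulant generating function (CGF) of $\mathcal R(\theta)-\ell_\theta(X)$ is at most $\frac c2\lambda^2\int|\nabla\ell_\theta|^2d\mu$ for all $\lambda>0$. Casado et al. (2024) show that, with probability at least $1-\delta$, for all $\rho$,
$$\mathrm{gen}(\rho)\le\sqrt{2c\,J(\rho)\,\frac{\mathrm{KL}+\log(m/\delta)}{m-1}}.\tag{1}$$
Under three population-level assumptions, Nguyen et al. (2026) calibrate a posterior-dependent $c$ and bound $J(\rho)$ from data.

For $d=1$, no KL term is needed. Integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality give, with probability at least $1-\delta$, for all $\rho$,
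$$\mathbb E_\rho|\mathrm{gen}(\theta)|\le\sqrt{J(\rho)\log(2/\delta)/(2m)}.\tag{2}$$
The question therefore begins at $d=2$.

## 3 Sharp input-gradient PAC-Bayes bounds

All proofs are in Appendix A.

### 3.1 Two input variables

**Theorem 3.1 (Planar input-gradient bound).** *Let $d=2$ and $e^{-\sqrt m}\le\delta\le1/2$. For any prior, with probability at least $1-\delta$, simultaneously for all $\rho$,*
$$\mathbb E_\rho|\mathrm{gen}(\theta)|\le\sqrt{\frac{J(\rho)}{4\pi}\Big(\frac{\mathrm{KL}}{m^2}+\frac{\log m}{m}\Big)}+C\sqrt{\frac{J(\rho)\log(1/\delta)}{m}},$$
*where $C$ is a universal constant.*

The theorem needs no loss envelope, gradient envelope or CGF assumption. At fixed energy, the gap vanishes whenever $\mathrm{KL}=o(m^2)$. At $\mathrm{KL}=m\log m$, the bound still has the order that (1) has at $\mathrm{KL}=0$.

A better estimate of the CGF cannot give this improvement. For a fixed non-constant loss, even the exact Chernoff complexity tends to $\mathcal R-\min\ell>0$ as $\mathrm{KL}/m\to\infty$.

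We state lower bounds for finite families. A uniform prior on at most $e^K$ losses and a point-mass posterior give $\mathrm{KL}\le K$.

**Theorem 3.2 (Matching lower bound).** *Let $d=2$ and $\delta\in(0,1)$. There are $m_\delta$ and $C_\delta$ with the following property. For all $m\ge m_\delta$, $K\ge2m$ and $J>0$, there is a family of at most $e^K$ smooth positive losses, each of energy at most $J$, such that with probability at least $1-\delta$,*
$$\max_\theta\mathrm{gen}(\theta)\ge\sqrt{\frac{J}{4\pi}\Big(\frac{K}{m^2}+\frac{\log m}{m}\Big)}-C_\delta\sqrt{\frac Jm}.$$

A fixed gap $\varepsilon$ therefore costs $(4\pi+o(1))\,\varepsilon^2m^2/J$ nats.

### 3.2 Joint multi-loss certificate

As in Nguyen et al. (2026), the loss components can share one KL penalty. Consider a problem in one space and one time variable with noiseless observations. The data and PDE losses are then defined on $[0,1]^2$, and the initial and boundary losses on $[0,1]$. Component $i$ has energy $J_i$ and its own independent uniform sample of size $m_i$.

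**Corollary 3.3 (Joint PIML bound).** *Let $\max_ie^{-\sqrt{m_i}}\le\delta\le1/2$. With probability at least $1-\delta$, simultaneously for all $\rho$,*
$$\sum_i\mathrm{gen}_i(\rho)\le\sqrt{\frac{\mathrm{KL}}{4\pi}\Big(\frac{J_{\rm data}(\rho)}{m_{\rm data}^2}+\frac{J_{\rm pde}(\rho)}{m_{\rm pde}^2}\Big)}+C\sum_i\sqrt{\frac{J_i(\rho)\log(m_i/\delta)}{m_i}}.$$

If a gradient envelope $|\nabla\ell_\theta|^2\le U$ is available, the energies can be bounded without any KL term. Let $\widehat J(\rho)$ be the empirical energy on $n$ calibration points independent of $\rho$. Hoeffding's inequality gives $J(\rho)\le\widehat J(\rho)+U\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

### 3.3 Three or more input variables

**Theorem 3.4 (The $m\log m$ threshold).** *Let $d\ge3$.*

*(a) Suppose that $0\le\ell_\theta\le1$, $\delta\le1/2$, and $m$ is large enough in terms of $d$. With probability at least $1-\delta$, simultaneously for all $\rho$,*
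$$\mathbb E_\rho|\mathrm{gen}(\theta)|\le\frac{d-2}{2}\cdot\frac{\mathrm{KL}+m+\log(2/\delta)}{m(\log m-d\log\log m)}+C_d\frac{\sqrt{J(\rho)\log(1/\delta)}}{\log m}.$$

*(b) For each $a\in(0,1]$, there are families of smooth $[0,1]$-valued losses, with energies $O(1/\log m)$ and log-cardinality at most $(1+o(1))\frac{2a}{d-2}m\log m$, such that $\max_\theta\mathrm{gen}(\theta)\ge a-o(1)$ for every sample.*

*(c) Fix $m$ and $K,J>0$. For smooth nonnegative losses without a prescribed range, there are priors and posteriors with $\mathrm{KL}\le K$ and $J(\rho)\le J$ whose gap is arbitrarily large on every sample.*

Part (c) shows that some further hypothesis, such as the tail assumptions of Nguyen et al., is necessary for $d\ge3$. By Theorem 3.1, none is necessary for $d=2$.

## 4 Overfitting under a physical constraint

We now use the PDE risk as the energy. Let $P$ be one of the following operators, with positive constant coefficients:
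$$P=-\sum_{i=1}^da_i\partial_i^2\quad(Q:=d),\qquad\quad P=a_0\partial_t-\sum_{i=1}^{d-1}a_i\partial_i^2\quad(d\ge2,\ Q:=d+1).$$
Thus $Q$ is the dimension with time counted twice. Let $\mathcal D[u]=Pu+F(x,u)$, where $F$ is continuous and is Lipschitz in $u$, uniformly in $x$.

The observations $(X_j,Y_j)$ are i.i.d., with $X_j\sim\mu$ and $Y_j$ bounded. For $u\in C^2(\Omega)$, set
$$\mathcal R_{\rm pde}(u)=\|\mathcal D[u]\|^2,\qquad\widehat{\mathcal R}_{\rm data}(u)=\frac1m\sum_j(u(X_j)-Y_j)^2.$$
Fix $r>0$ and a profile $v\in C^2(\Omega)$ for which $\xi:=Y-v(X)$ is not almost surely zero.

**Definition 4.1 (Overfitting sequence).** A sequence of priors and posteriors $\rho_m$ on $C^2(\Omega)$ is *$(v,r)$-overfitting* if, in probability,
$$\widehat{\mathcal R}_{\rm data}(\rho_m)\to0,\qquad\mathbb E_{\rho_m}\|u-v\|^2\to0,\qquad\big(\mathcal R_{\rm pde}(\rho_m)-\mathcal R_{\rm pde}(v)-r\big)_+\to0.$$

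With noiseless data and a wrong profile $v$, this describes harmful overfitting. With noisy data and $v$ equal to the true solution, it describes benign overfitting.

**Theorem 4.2 (Exact information cost).** *If $Q<4$, there is no $(v,r)$-overfitting sequence. If $Q\ge4$, define*
$$K_m^\star=\begin{cases}\dfrac{A\,(\mathbb E|\xi|)^2}{r}\;m^2,&Q=4,\\[2ex]\dfrac{4\,\mathbb P(\xi\ne0)}{Q-4}\;m\log m,&Q>4,\end{cases}$$
*where $A=32\pi^2\sqrt{a_1a_2a_3a_4}$ in the elliptic case and $A=16\pi a_0\sqrt{a_1a_2}$ in the parabolic case. Then every $(v,r)$-overfitting sequence has $\mathrm{KL}\ge(1-o_{\mathbb P}(1))K_m^\star$, and some such sequence has $\mathrm{KL}\le(1+o_{\mathbb P}(1))K_m^\star$.*

The priors in the lower bound may depend on the equation, on $v$ and on the data distribution. The extremal models equal $v$ near $\partial\Omega$, so they have the same initial and boundary risks as $v$. The cost is also attained by $\tanh$ networks. These are dense in $C^2(\Omega)$ (Hornik, 1991), and our priors are discrete, so each atom can be replaced by a network within distance $1/m$.

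**Remark 4.3 (Cost without a regularising equation).** If the PDE condition is dropped from Definition 4.1, then $\mathrm{KL}=O(m\log\omega_m)$ suffices for any $\omega_m\to\infty$. The same holds if the condition is kept but $\mathcal D=\partial_t+\beta\partial_x$.

**Consequences for PDE benchmarks.** Three benchmarks of Nguyen et al. (2026) thus behave differently. On Convection, overfitting at bounded PDE risk costs barely more than $m$ nats. On three-dimensional Helmholtz, it is impossible. Heat-2D MS is exactly critical and has quadratic cost. Its weak diffusion makes the constant small: after rescaling time to $[0,1]$, $A=16/(2500\pi)$.

## 5 Conclusion

Bounded energy forces an overfitting model to record where the samples lie, to a precision set by the dimension and the operator. We computed the resulting information cost for input-gradient energies and for elliptic and parabolic residuals. In the plane, this gives an optimal PAC-Bayes bound for unbounded losses that remains informative until $\mathrm{KL}$ is of order $m^2$. Appendix B discusses limitations.

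## References

- Adams, D. R. (1988). A sharp inequality of J. Moser for higher order derivatives. *Ann. of Math.* 128.
- Ambrosio, L., Stra, F., Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173.
- Asadi, A., Abbe, E., Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.
- Audibert, J.-Y., Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8.
- Bassily, R., Moran, S., Nachum, I., Shafer, J., Yehudayoff, A. (2018). Learners that use little information. *ALT*.
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Casado, I., Ortega, L. A., Pérez, A., Masegosa, A. R. (2024). PAC-Bayes-Chernoff bounds for unbounded losses. *NeurIPS*.
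- Chemin, J.-Y., Xu, C.-J. (1997). Inclusions de Sobolev en calcul de Weyl–Hörmander et champs de vecteurs sous-elliptiques. *Ann. Sci. ENS* 30.
- Cioranescu, D., Murat, F. (1982). Un terme étrange venu d'ailleurs. *Collège de France Seminar*, vol. II.
- Doumèche, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.
- Doumèche, N., Biau, G., Boyer, C. (2025). On the convergence of PINNs. *Bernoulli* 31.
- Gat, I., Adi, Y., Schwing, A., Hazan, T. (2022). On the importance of gradient norm in PAC-Bayesian bounds. *NeurIPS*.
- Haas, M., Holzmüller, D., von Luxburg, U., Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
- Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4.
- Karhadkar, K., Sietsema, A., Needell, D., Montúfar, G. (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
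- Karniadakis, G. E., et al. (2021). Physics-informed machine learning. *Nat. Rev. Phys.* 3.
- Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.
- Manoj, N. S., Srebro, N. (2023). Interpolation learning with minimum description length. arXiv:2302.07263.
- Masiha, S., Gohari, A., Yassaee, M. H., Aref, M. R. (2021). Learning under distribution mismatch and model misspecification. arXiv:2102.05695.
- Moser, J. (1971). A sharp form of an inequality by N. Trudinger. *Indiana Univ. Math. J.* 20.
- Nguyen, T. V., Habrard, A., Guedj, B. (2026). A PAC-Bayesian view of generalisation for physics-informed machine learning. arXiv:2605.26341.
- Rauch, J., Taylor, M. (1975). Potential and scattering theory on wildly perturbed domains. *J. Funct. Anal.* 18.
- Rudelson, M., Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* 54.
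- Rumin, M. (2010). Spectral density and Sobolev inequalities for pure and mixed states. *Geom. Funct. Anal.* 20.

## A Complete Proofs

Constants $C$ may change between occurrences. They do not depend on $m$, $\delta$, the prior or the posterior.

### A.1 Auxiliary lemmas

We use two published inequalities for classes $\mathcal G$ of bounded functions. Symmetrisation and contraction (Boucheron et al., 2013, Chapter 11) give, with independent uniform signs $\varepsilon_j$,
$$\mathbb E\sup_{g\in\mathcal G}\sum_j\big(|g(X_j)|-\mu|g|\big)\le2\,\mathbb E\sup_{g\in\mathcal G}\sum_j\varepsilon_jg(X_j).\tag{3}$$
Next, suppose that $\mu g=0$, $|g|\le b$ and $\mu g^2\le\sigma^2$ on a separable class $\mathcal G$, and let $V=\sup_g\sum_jg(X_j)$. Bousquet (2002) shows that, with probability at least $1-e^{-t}$,
$$V\le\mathbb EV+\sqrt{2t(m\sigma^2+2b\,\mathbb EV)}+bt/3.\tag{4}$$

**Lemma A.1 (Change of measure).** *Let $T_\theta\ge0$ be a measurable function of $\theta$ and the sample, with $\mathbb Ee^{T_\theta}\le M$ for every $\theta$. With probability at least $1-\delta$, for all $\rho$,*
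$$\mathbb E_\rho T_\theta\le\mathrm{KL}+\log(M/\delta).$$
*In particular, if the sets $E_\theta$ satisfy $\mu(E_\theta)\le q<1$, then with the same probability, for all $\rho$,*
$$\mathbb E_\rho\,\mu_m(E_\theta)\le\frac{\mathrm{KL}+m+\log(1/\delta)}{m\log(1/q)}.\tag{5}$$

*Proof.* Apply Markov's inequality to $\mathbb E_{\pi_0}e^{T_\theta}$, followed by the Donsker–Varadhan formula. For (5), take $T_\theta=m\,\mu_m(E_\theta)\log(1/q)$ and $M=2^m$. ∎

**Lemma A.2 (Signed off-diagonal sums).** *Let $H$ be a continuous symmetric kernel on $\Omega$. Write $\|H\|_{\rm op}$ for its operator norm on $L^2(\mu)$ and $\|H\|_2$ for its $L^2(\mu\otimes\mu)$ norm. Then*
$$\mathbb E\max_{s\in[-1,1]^m}\sum_{i\ne j}s_is_jH(X_i,X_j)\le4m^2\|H\|_{\rm op}+16m^{3/2}\|H\|_2 .$$

*Proof.* The off-diagonal sum is four times the average, over all subsets $I\subset\{1,\dots,m\}$, of the sum restricted to $i\in I$ and $j\notin I$. For fixed $I$, the two subsamples are independent, and we may pad each to size $m$. The left side is therefore at most
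$$4\,\mathbb E\max_s\sum_i|h_s(X_i)|,\qquad h_s=\sum_js_jH(\cdot,X_j'),$$
where $(X_j')$ is an independent sample. By (3), applied conditionally on $(X_j')$,
$$\mathbb E\max_s\sum_i|h_s(X_i)|\le m\,\mathbb E\max_s\mu|h_s|+2\sum_j\mathbb E\Big|\sum_i\varepsilon_iH(X_i,X_j')\Big|.$$
The last term is at most $2m^{3/2}\|H\|_2$.

By duality, $\max_s\mu|h_s|=\sup_{|\psi|\le1}\sum_j|H\psi(X_j')|$. A second use of (3) bounds its expectation by
$$m\|H\|_{\rm op}+2\,\mathbb E\,\mu\Big|\sum_j\varepsilon_jH(\cdot,X_j')\Big|\le m\|H\|_{\rm op}+2\sqrt m\,\|H\|_2 .$$
Combining these estimates proves the lemma. ∎

**Spectral notation.** Let $(\phi_k)$ be a real orthonormal basis of the mean-zero subspace of $L^2(\mu)$, consisting of continuous functions, with positive weights $\lambda_k\to\infty$. For $f_k=\mu(f\phi_k)$, define
$$\mathcal E(f)=\sum_k\lambda_kf_k^2,\qquad\Pi_\Lambda f=\mu f+\sum_{\lambda_k\le\Lambda}f_k\phi_k,\qquad N(\Lambda,x)=\sum_{\lambda_k\le\Lambda}\phi_k(x)^2.$$
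We call the system *critical with constant $A$* if, for some $B\ge1$ and all $\Lambda>0$,
$$\sup_xN(\Lambda,x)\le B\Lambda,\qquad\int\big(N(\Lambda,x)-\Lambda/A\big)_+\,d\mu(x)\le B\Lambda^{3/4}.\tag{6}$$
The first condition implies $\lambda_k\ge1/B$. For any system, summation by parts gives
$$\sum_{\Lambda'<\lambda_k\le\Lambda}\frac{\phi_k(x)^2}{\lambda_k}\le\frac{N(\Lambda,x)}{\Lambda}+\int_{\Lambda'}^{\Lambda}\frac{N(s,x)}{s^2}\,ds.\tag{7}$$

We use two systems.

- The *cosine system* has $\phi_k=\prod_{i:k_i\ge1}\sqrt2\cos(\pi k_ix_i)$ and $\lambda_k=\pi^2|k|^2$, for $k\in\mathbb N_0^d\setminus\{0\}$. This is the Neumann eigenbasis, so $\mathcal E(f)=\int|\nabla f|^2d\mu$ on $C^1(\Omega)$.
- The *periodic system* is the real Fourier basis with weights $|p(k)|^2$, where $Pe^{2\pi ik\cdot x}=p(k)e^{2\pi ik\cdot x}$. Here $\mathcal E(f)=\|Pf\|^2$ for periodic $C^2$ functions.

**Lemma A.3 (Spectral counts).** *(a) For $d=2$, the cosine system is critical with $A=4\pi$.*

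*(b) For $Q=4$, the periodic system is critical with the constant $A$ of Theorem 4.2. For $\Lambda\ge1$, the sum $\Psi(\Lambda)=\sum_{\lambda_k\le\Lambda}\lambda_k^{-1}$ of the periodic system satisfies*
$$\Psi(\Lambda)=\begin{cases}O(1),&Q<4,\\A^{-1}\log\Lambda+O(1),&Q=4,\\O(\Lambda^{Q/4-1}),&Q>4.\end{cases}$$

*Proof.* In both systems $N$ vanishes for small $\Lambda$, so it suffices to consider large $\Lambda$.

(a) There are $\Lambda/(4\pi)+O(\sqrt\Lambda)$ indices with $\lambda_k\le\Lambda$, and $\phi_k^2=\prod_{i:k_i\ge1}(1+\cos2\pi k_ix_i)\le4$. Expand these products. The non-constant part of $N(\Lambda,\cdot)$ consists of $O(\sqrt\Lambda)$ single cosines with coefficients $O(\sqrt\Lambda)$, and $O(\Lambda)$ products of two cosines with coefficient one. These functions are orthogonal, so the non-constant part has norm $O(\Lambda^{3/4})$.

(b) Here $N(\Lambda,x)$ is the number of nonzero lattice points in $D_\Lambda=\{\zeta\in\mathbb R^d:|p(\zeta)|^2\le\Lambda\}$. This symmetric convex set has volume $|D_1|\Lambda^{Q/4}$ and contains a centred ball of radius comparable to $\Lambda^{1/4}$. Comparing the unit cubes around its lattice points with the dilates $(1\pm C\Lambda^{-1/4})D_\Lambda$ gives
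$$N(\Lambda,x)=|D_1|\,\Lambda^{Q/4}\big(1+O(\Lambda^{-1/4})\big).$$
The unit ball of $\mathbb R^4$ and the set $\{\tau^2+|\zeta|^4\le1\}\subset\mathbb R\times\mathbb R^2$ both have volume $\pi^2/2$. Rescaling the coordinates gives $|D_1|=1/A$ when $Q=4$. The estimates for $\Psi$ follow by summation by parts. ∎

### A.2 From resolution to sampling error

**Proposition A.4 (Resolution bound).** *Consider a critical system. Let $\delta\in(0,1)$, $\Lambda_0=m\delta^{-4}$ and $\mathcal E^+(f)=\sum_{\lambda_k>\Lambda_0}\lambda_kf_k^2$. To each continuous $f$ of finite energy one can assign a statistic $I_f\ge0$ of the sample, with $\mathbb Ee^{I_f}\le2$, so that the following holds. With probability at least $1-\delta$, simultaneously for all such $f$,*
$$\mu_m|f-\Pi_{\Lambda_0}f|\le\sqrt{\mathcal E^+(f)}\,\Big(\frac1m\sqrt{\frac{I_f}{A}}+\frac{C}{\sqrt m}\Big).$$
*The constant $C$ depends only on $A$ and $B$.*

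*Proof.* If $\mathcal E^+(f)=0$, then $f=\Pi_{\Lambda_0}f$ by continuity, and we set $I_f=0$. Assume from now on that $\mathcal E^+(f)>0$, and put $\Lambda_n=e^n\Lambda_0$.

**Step 1: exponential moment of the resolution.** Define
$$n_f(x)=\inf\big\{n\ge0:\ |f(x)-\Pi_{\Lambda_n}f(x)|^2\le\mathcal E^+(f)/m\big\}.$$
Summing a geometric series gives
$$\sum_{n\ge0}e^n\|f-\Pi_{\Lambda_n}f\|^2=\frac1{\Lambda_0}\sum_kf_k^2\sum_{n:\Lambda_n<\lambda_k}\Lambda_n\le\frac{e}{e-1}\cdot\frac{\mathcal E^+(f)}{\Lambda_0}.$$
By Chebyshev's inequality, $\mu(n_f>n)\le m\|f-\Pi_{\Lambda_n}f\|^2/\mathcal E^+(f)$. Hence
$$\mu(e^{n_f})=1+(e-1)\sum_{n\ge0}e^n\mu(n_f>n)\le1+\frac{em}{\Lambda_0}\le4.$$
Set $I_f=\big(\sum_jn_f(X_j)-m\log4\big)_+$. By independence, $\mathbb Ee^{I_f}\le1+4^{-m}\mu(e^{n_f})^m\le2$.

**Step 2: an event that does not involve $f$.** For $n\ge1$, let
$$H_n(x,y)=\sum_{\Lambda_{n-1}<\lambda_k\le\Lambda_n}\frac{\phi_k(x)\phi_k(y)}{\lambda_k},\qquad M_n=\max_{s\in[-1,1]^m}\sum_{i\ne j}s_is_jH_n(X_i,X_j)\ge0.$$
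We have $\|H_n\|_{\rm op}\le1/\Lambda_{n-1}$ and $\|H_n\|_2^2\le B\Lambda_n/\Lambda_{n-1}^2=eB/\Lambda_{n-1}$. Lemma A.2 gives $\mathbb EM_n\le Cm\delta e^{-n/2}$.

On the diagonal, (6) and (7) give
$$\sum_{l=1}^nH_l(x,x)\le\frac nA+B+h(x),\qquad h(x)=\int_{\Lambda_0}^\infty\frac{(N(s,x)-s/A)_+}{s^2}\,ds,$$
and $\mu h\le4B\Lambda_0^{-1/4}\le4B\delta$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{n\ge1}M_n+\sum_jh(X_j)\le Cm.\tag{8}$$

**Step 3: sharing the energy.** Assume (8) and write $n_j=n_f(X_j)$. We may assume that all $n_j$ are finite, since otherwise $I_f=\infty$. Let $s_j$ be the sign of $(\Pi_{\Lambda_{n_j}}f-\Pi_{\Lambda_0}f)(X_j)$, and put $s_j^{(n)}=s_j\mathbf 1\{n_j\ge n\}$. Then
$$\sum_j\big|\Pi_{\Lambda_{n_j}}f-\Pi_{\Lambda_0}f\big|(X_j)=\sum_{n\ge1}\ \sum_{\Lambda_{n-1}<\lambda_k\le\Lambda_n}f_k\sum_js_j^{(n)}\phi_k(X_j).$$
By Cauchy–Schwarz, the square of the right side is at most
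$$\mathcal E^+(f)\sum_{n\ge1}\sum_{i,j}s_i^{(n)}s_j^{(n)}H_n(X_i,X_j)\le\mathcal E^+(f)\Big(\frac1A\sum_jn_j+Cm\Big).$$
The last inequality separates the diagonal and off-diagonal terms and uses (8).

Finally, $\sum_jn_j\le I_f+m\log4$, and $|f-\Pi_{\Lambda_{n_j}}f|(X_j)\le\sqrt{\mathcal E^+(f)/m}$ by the definition of $n_j$. The triangle inequality completes the proof. ∎

### A.3 Proof of Theorem 3.1 and Corollary 3.3

Use the cosine system with $A=4\pi$. We first take a confidence parameter $\delta$ with $t=\log(1/\delta)\in[\log2,3\sqrt m]$, and set $\Lambda_0=m\delta^{-4}$.

**Step 1: low frequencies.** Let $\Phi(x)=(\phi_k(x)/\sqrt{\lambda_k})_{\lambda_k\le\Lambda_0}$, and let $V=|\sum_j\Phi(X_j)|$ be the Euclidean norm of its sample sum. By (6) and (7),
$$b^2:=\sup_x|\Phi(x)|^2\le C(\log m+t)\le C\sqrt m,\qquad\mu|\Phi|^2\le A^{-1}\log\Lambda_0+C.$$
Since $\Phi$ is centred, $\mathbb EV\le(m\,\mu|\Phi|^2)^{1/2}\le b\sqrt m$.

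Apply (4) to the functions $\langle z,\Phi\rangle$ with $|z|\le1$, whose variances are at most $B$. Since $b\,\mathbb EV\le Cm$ and $bt\le C\sqrt{mt}$, with probability at least $1-\delta$,
$$V\le\sqrt{m\log m/A}+C\sqrt{mt}.$$
By Cauchy–Schwarz, every $f$ satisfies $|(\mu-\mu_m)\Pi_{\Lambda_0}f|\le\sqrt{\mathcal E(f)-\mathcal E^+(f)}\;V/m$.

**Step 2: combining the two ranges.** The function $f-\Pi_{\Lambda_0}f$ has mean zero. Add the bound of Proposition A.4 and apply Cauchy–Schwarz to the two parts of the energy. With probability at least $1-2\delta$, for all $f\in C^1(\Omega)$,
$$|(\mu-\mu_m)f|\le\sqrt{\frac{\mathcal E(f)}{4\pi}\Big(\frac{I_f}{m^2}+\frac{\log m}{m}\Big)}+C\sqrt{\frac{\mathcal E(f)\,t}{m}}.\tag{9}$$

**Step 3: change of measure.** By Lemma A.1, with probability at least $1-\delta$, all $\rho$ satisfy $\mathbb E_\rho I_{\ell_\theta}\le\mathrm{KL}+\log(2/\delta)$. Average (9) over $\rho$ using Cauchy–Schwarz, and absorb $\log(2/\delta)$ into the last term. Replacing $\delta$ by $\delta/3$ proves Theorem 3.1.

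**Step 4: the joint bound.** Apply (9) to the two planar components and (2) to the other two, each with parameter $\delta/7$. By independence, $\mathbb Ee^{I_{\rm data}+I_{\rm pde}}\le4$. One use of Lemma A.1 therefore gives $\mathbb E_\rho(I_{\rm data}+I_{\rm pde})\le\mathrm{KL}+\log(28/\delta)$. The total failure probability is at most $\delta$. Summing over the planar components,
$$\sum_i\frac{\sqrt{\mathcal E_iI_i}}{m_i}\le\Big(\sum_iI_i\Big)^{1/2}\Big(\sum_i\frac{\mathcal E_i}{m_i^2}\Big)^{1/2}.$$
Averaging over $\rho$ proves Corollary 3.3. ∎

### A.4 Proof of Theorem 3.2

**Step 1: the family.** Let $L=\lfloor(me^{K/m}/(2e))^{1/2}\rfloor$, and let $Z_j=\lfloor LX_j\rfloor/L$ coordinatewise. Define
$$G(z)=\sum_{k\in\mathbb Z^2,\ 0<2\pi|k|\le L}\frac{\cos(2\pi k\cdot z)}{4\pi^2|k|^2},\qquad f=-\sum_jG(\cdot-Z_j).$$
The function $f$ depends only on the multiset $\{Z_j\}$. Since $K\ge2m$, the number of possible functions is at most
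$$\binom{L^2+m-1}{m}\le\Big(\frac{e(L^2+m)}{m}\Big)^m\le\Big(\frac{e^{K/m}}2+e\Big)^m\le e^K.$$
Rescale each non-constant one to have energy $J$, and add to each a constant that makes it positive.

**Step 2: gap and energy.** We have
$$(\mu-\mu_m)f=\frac1m\sum_{i,j}G(X_i-Z_j),\qquad\int|\nabla f|^2d\mu=\sum_{i,j}G(Z_i-Z_j).$$
Comparison with an integral gives
$$T:=G(0)=\frac{\log L^2}{4\pi}+O(1)=\frac{K/m+\log m}{4\pi}+O(1).$$
The sum defining $G$ has $O(L^2)$ terms, and $|X_j-Z_j|^2\le2/L^2$. Hence $1-\cos y\le y^2/2$ gives $G(X_j-Z_j)=T+O(1)$.

The frequencies in $G$ are nonzero and distinct modulo $L$. Each off-diagonal term in either sum therefore has mean zero given either of its two sample points. Its second moment is at most $\sum_{k\ne0}(2\pi|k|)^{-4}<\infty$. Terms with different index sets $\{i,j\}$ are thus uncorrelated, and both off-diagonal sums have second moment $O(m^2)$.

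**Step 3: conclusion.** By Chebyshev's inequality, there is $c=c_\delta$ such that, with probability at least $1-\delta$,
$$(\mu-\mu_m)f\ge T-c,\qquad\int|\nabla f|^2d\mu\le m(T+c).$$
For $m\ge m_\delta$ we have $T>3c$. The rescaled loss then has gap at least
$$(T-c)\sqrt{\frac{J}{m(T+c)}}\ge\sqrt{\frac{J(T-3c)}{m}},$$
which gives the stated bound. ∎

### A.5 Proof of Theorem 3.4

**Step 1: the upper bound.** Use the cosine system, with $\eta=1/\log m$ and $\Lambda=(\eta^2m)^{2/(d-2)}$. For $f=\ell_\theta$, let
$$\tilde f=\mu f+\sum_ke^{-\lambda_k/\Lambda}f_k\phi_k.$$
This is the Neumann heat flow of $f$, so $0\le\tilde f\le1$ and $\mu\tilde f=\mu f$.

The vector $\Phi(x)=(e^{-\lambda_k/\Lambda}\phi_k(x)/\sqrt{\lambda_k})_k$ is centred, and $|\Phi(x)|^2\le C\Lambda^{d/2-1}=C\eta^2m$. Apply the bounded-differences inequality to $|\sum_j\Phi(X_j)|$, whose mean is at most $C\eta m$. With probability at least $1-\delta/2$, for all $f$,
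$$|(\mu-\mu_m)\tilde f|\le C\eta\sqrt{\mathcal E(f)\log(1/\delta)}.$$

Since $(1-e^{-s})^2\le s$, we have $\|f-\tilde f\|^2\le\mathcal E(f)/\Lambda$. The set $E_\theta=\{|f-\tilde f|>\eta\sqrt{\mathcal E(f)}\}$ therefore has measure at most $q=1/(\eta^2\Lambda)$, where
$$\log(1/q)=\frac{2}{d-2}(\log m-d\log\log m).$$
Moreover,
$$|\mathrm{gen}(\theta)|\le|(\mu-\mu_m)\tilde f|+\eta\sqrt{\mathcal E(f)}+\mu_m(E_\theta).$$
Average over $\rho$ and apply (5) with parameter $\delta/2$. This proves (a).

**Step 2: perforated losses.** Divide $\Omega$ into $L^d$ cubes. For each cube $D$, take a smooth bump $0\le\psi_D\le1$ that equals one on $D$, is supported in the concentric tripled cube, and has $|\nabla\psi_D|\le CL$. For each nonempty set $\mathcal S$ of at most $n$ cubes, put
$$\ell_{\mathcal S}=\prod_{D\in\mathcal S}(1-\psi_D)^2.$$
The supports have bounded overlap, so $\ell_{\mathcal S}$ has energy at most $CnL^{2-d}$. Its population risk is at least $1-3^dnL^{-d}$. If $\mathcal S$ covers $X_1,\dots,X_n$, its empirical risk is at most $1-n/m$.

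Take $n=\lfloor am\rfloor$ and $L=\lceil(m\log m)^{1/(d-2)}\rceil$. The logarithm of the number of sets $\mathcal S$ is at most
$$n\log(eL^d/n)=(1+o(1))\frac{2a}{d-2}\,m\log m.$$
This proves (b).

**Step 3: losses without a prescribed range.** Now fix $n=m$ and let $L\to\infty$. Put $q=K/(dm\log L)$. The prior and the posterior both give mass $1-q$ to the zero loss. The prior spreads its remaining mass uniformly over the at most $L^{dm}$ losses $h\ell_{\mathcal S}$, where $h>0$. The posterior puts its remaining mass on one such loss for which $\mathcal S$ covers the sample.

Then $\mathrm{KL}\le K$ and $J(\rho)\le Cqh^2mL^{2-d}$. Choose $h$ so that this upper bound equals $J$. For large $L$, the gap is at least
$$\frac{qh}2=\frac12\sqrt{\frac{qJL^{d-2}}{Cm}},$$
which tends to infinity. This proves (c). ∎

### A.6 Proof of Theorem 4.2 and Remark 4.3

Use the periodic system. Write $w=u-v$, $\xi_j=Y_j-v(X_j)$ and $\|\cdot\|_\rho^2=\mathbb E_\rho\|\cdot\|^2$. Constants may depend on the equation, $v$, $r$ and the data distribution.

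**Step 1: splitting the PDE risk.** Suppose that $\|w\|_\rho=o_{\mathbb P}(1)$, and that one of $\mathcal R_{\rm pde}(\rho)$ and $\|Pw\|_\rho$ is bounded in probability. Since $F$ is Lipschitz,
$$\mathcal R_{\rm pde}(\rho)^{1/2}=\|\mathcal D[v]+Pw\|_\rho+O(\|w\|_\rho),$$
so both are bounded in probability. For $\psi\in C_c^\infty((0,1)^d)$, integration by parts gives
$$\big|\mathbb E_\rho\langle\mathcal D[v],Pw\rangle\big|\le\|P^*\psi\|\,\|w\|_\rho+\|\mathcal D[v]-\psi\|\,\|Pw\|_\rho.$$
Such $\psi$ are dense in $L^2$, so the left side is $o_{\mathbb P}(1)$. Hence
$$\mathcal R_{\rm pde}(\rho)=\mathcal R_{\rm pde}(v)+\|Pw\|_\rho^2+o_{\mathbb P}(1).\tag{10}$$

**Step 2: localisation.** Let $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. With sums taken over the space variables,
$$P(\chi^2w)=\chi^2Pw+wP(\chi^2)-4\chi\sum_ia_i\,\partial_i\chi\,\partial_iw.$$
Integrating the identity $P(w^2)=2wPw-2\sum_ia_i(\partial_iw)^2$ against $\chi^2$ gives
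$$\int\chi^2\sum_ia_i(\partial_iw)^2=\int\chi^2wPw-\frac12\int w^2P^*(\chi^2).$$
Together these yield
$$\|P(\chi^2w)\|\le\|Pw\|+C_\chi\Big(\|w\|+\sqrt{\|w\|\,\|Pw\|}\Big).\tag{11}$$

Now take a $(v,r)$-overfitting sequence and put $f=\chi^2w$, which is a periodic $C^2$ function. By Definition 4.1, (10) and (11),
$$\mathbb E_\rho\mathcal E(f)\le r+o_{\mathbb P}(1),\qquad\|f\|_\rho=o_{\mathbb P}(1),\qquad\mathbb E_\rho\frac1m\sum_j\big|f(X_j)-\chi^2(X_j)\xi_j\big|=o_{\mathbb P}(1).\tag{12}$$
In particular, $\mathbb E_\rho\mu_m|f|\to\mathbb E[\chi^2(X)|\xi|]$ in probability.

**Step 3: low frequencies, and the case $Q<4$.** Let $U_\Lambda\ge0$ be the supremum of $(\mu_m-\mu)|g|$ over $g\in\mathrm{span}\{\phi_k:\lambda_k\le\Lambda\}$ with $\mathcal E(g)\le1$. By (3), $\mathbb EU_\Lambda\le2\sqrt{\Psi(\Lambda)/m}$. Separating the mean of $f$ gives
$$\mu_m|\Pi_\Lambda f|\le2\|f\|+U_\Lambda\sqrt{\mathcal E(f)}.$$
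Therefore
$$\mathbb E_\rho\,\mu_m|\Pi_\Lambda f|=o_{\mathbb P}(1)\qquad\text{whenever }\Psi(\Lambda)=o(m).\tag{13}$$

If $Q<4$, then $\Psi(\infty)<\infty$, so $\Pi_\Lambda f\to f$ uniformly and we may take $\Lambda=\infty$. This gives $\mathbb E[\chi^2(X)|\xi|]=0$ for every $\chi$, a contradiction.

**Step 4: lower bound for $Q=4$.** Apply Proposition A.4 and Lemma A.1 with $\delta=1/m$. Then $\Lambda_0=m^5$, so (13) applies. Together with (12), this gives
$$\mathbb E[\chi^2(X)|\xi|]\le\sqrt{r+o_{\mathbb P}(1)}\;\frac1m\sqrt{\frac{\mathrm{KL}+\log(2m)}{A}}+o_{\mathbb P}(1).$$
We can choose $\chi$ so that the left side is arbitrarily close to $\mathbb E|\xi|$. Hence $\mathrm{KL}\ge(1-o_{\mathbb P}(1))K_m^\star$.

**Step 5: lower bound for $Q>4$.** Take $\eta=1/\log m$ and $\Lambda=(\eta^2m)^{4/(Q-4)}$, so that (13) applies. By Chebyshev's inequality, the set $E_f=\{|f-\Pi_\Lambda f|>\eta\sqrt{\mathcal E(f)}\}$ has measure at most $1/(\eta^2\Lambda)=m^{-4/(Q-4)+o(1)}$.

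Fix $\varepsilon>0$. If $\chi^2(X_j)|\xi_j|>\varepsilon$ and $X_j\notin E_f$, then
$$|\Pi_\Lambda f(X_j)|+\eta\sqrt{\mathcal E(f)}+\big|f(X_j)-\chi^2(X_j)\xi_j\big|>\varepsilon.$$
By (12), (13) and Markov's inequality, the posterior-averaged fraction of such indices is $o_{\mathbb P}(1)$. Applying (5) with $\delta=1/m$ gives
$$\mathbb P\big(\chi^2(X)|\xi|>\varepsilon\big)\le\frac{\mathrm{KL}+2m}{\big(\frac4{Q-4}+o(1)\big)m\log m}+o_{\mathbb P}(1).$$
The left side can be made arbitrarily close to $\mathbb P(\xi\ne0)$, which proves the lower bound.

**Step 6: construction for $Q=4$.** We give each observation an amount of information proportional to $|\xi_j|$. Set
$$c=\frac{r}{m\,\mathbb E|\xi|},\qquad n_j=\Big\lfloor\frac{A|\xi_j|}{c}\Big\rfloor\le Cm,\qquad G_n(z)=\sum_{m<|p(k)|^2\le e^nm}\frac{e^{2\pi ik\cdot z}}{|p(k)|^2}.$$
By Lemma A.3, $G_n(0)=n/A+O(1)$ and $\|G_n-G_{n-1}\|^2\le Ce^{-n}/m$. Hence $G^*=\sum_{n\ge1}|G_n-G_{n-1}|$ dominates every $|G_n|$, and $\|G^*\|\le Cm^{-1/2}$.

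Choose $s_j\in\{\pm1\}$ with $\xi_j=s_j|\xi_j|$, and let
$$w_0=c\sum_js_jG_{n_j}(\cdot-X_j).$$
Then $\|w_0\|\le cm\|G^*\|=O(m^{-1/2})$. Since $cG_{n_i}(0)=|\xi_i|+O(c)$,
$$|w_0(X_i)-\xi_i|\le Cc+c\sum_{j\ne i}G^*(X_i-X_j).$$
Each difference $X_i-X_j$ is uniform on the torus, so the right side has second moment $O(1/m)$. Finally,
$$\|Pw_0\|^2=c^2\sum_{i,j}s_is_jG_{\min(n_i,n_j)}(X_i-X_j)=r+o_{\mathbb P}(1).$$
Indeed, the diagonal equals $c\sum_j|\xi_j|+O(c^2m)$, and the rest has expected absolute value at most $c^2m^2\|G^*\|=O(m^{-1/2})$.

**Step 7: encoding the construction.** The *$L$-grid* has spacing $1/L$ in each space variable and $1/L^2$ in time, so it has $L^Q$ cells. Replace $X_j$ in $w_0$ by the lower corner $Z_j$ of its cell in the $L_j$-grid, where $L_j=\lceil m^2(e^{n_j}m)^{1/4}\rceil$. Call the result $w_1$.

Every frequency of $G_{n_j}$ satisfies $|k\cdot(X_j-Z_j)|\le Cm^{-2}$. The $j$-th summand therefore changes by at most $Cm^{-2}cG_{n_j}(0)$ in the supremum norm, and by at most $Cm^{-2}c\,G_{n_j}(0)^{1/2}$ in $\|P\cdot\|$. Summing over $j$, the difference $w_1-w_0$ is $O(1/m)$ in both.

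Choose cut-offs $\chi_m$ that equal one on sets exhausting $(0,1)^d$, so slowly that $C_{\chi_m}m^{-1/4}\to0$. Let $\rho_m$ be the point mass at $v+\chi_m^2w_1$. By Step 6, (10) and (11), these posteriors satisfy the three conditions of Definition 4.1.

The prior generates a model of the same form. Independently for each $j$, it draws $s_j$ uniformly, $n_j$ uniformly from $\{0,\dots,\lceil Cm\rceil\}$, and then $Z_j$ uniformly from the $L_j^4$ cell corners. Consequently,
$$\mathrm{KL}\le\sum_jn_j+O(m\log m)\le\frac Ac\sum_j|\xi_j|+O(m\log m)=(1+o_{\mathbb P}(1))K_m^\star.$$

**Step 8: construction for $Q>4$.** Use the $L$-grid with $L=\lceil(m\log m)^{1/(Q-4)}\rceil$. Round each $\xi_j$ towards zero to $\tilde\xi_j\in\eta\mathbb Z$, where $\eta=1/\log m$. Let $\psi_j$ be a rescaled smooth bump, equal to one on the cell of $X_j$ and supported in the tripled cell.

Discard $j$ if its tripled cell meets $\partial\Omega$ or the tripled cell of another sample point. The expected discarded fraction is $O(1/L+mL^{-Q})=o(1)$. Put $w=\sum\tilde\xi_j\psi_j$, summed over the remaining indices. The supports are disjoint, so
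$$\|w\|^2\le CmL^{-Q}\to0,\qquad\|Pw\|^2\le CmL^{4-Q}\to0,\qquad\widehat{\mathcal R}_{\rm data}(v+w)=o_{\mathbb P}(1).$$

With probability tending to one, at most $n=\lceil(\mathbb P(\xi\ne0)+\eta)m\rceil$ coefficients are nonzero. Otherwise take $w=0$. By (10), the point masses at $v+w$ satisfy Definition 4.1.

The function $w$ is specified by at most $n$ cell–value pairs, chosen from $O(L^Q/\eta)$ possibilities. The uniform prior on these descriptions gives
$$\mathrm{KL}\le n\log\frac{CL^Q}{\eta n}=(1+o(1))K_m^\star.$$
This completes the proof of Theorem 4.2.

**Step 9: proof of Remark 4.3.** Repeat Step 8 with about $m\omega_m$ cubic cells, $\eta=1/\omega_m$ and $n=m$. The discarded fraction and $\|w\|$ still tend to zero, and $\mathrm{KL}\le m\log(C\omega_m^2)$. For $\mathcal D=\partial_t+\beta\partial_x$, perform this construction in the single variable $x-\beta t$, which has bounded range and bounded density. Then $\mathcal D[w]=0$, so the PDE risk is unchanged. ∎

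## B Limitations

The theorems assume uniform sampling on a cube, and the constants in their lower-order terms have not been computed. The gain concerns large divergences. The posteriors trained by Nguyen et al. (2026) have $\mathrm{KL}$ of order one or less, and we claim no numerical improvement on their certificates.

The lower bounds use discrete priors and do not show that Gaussian posteriors or gradient descent attain them. Theorem 4.2 is asymptotic and constrains the population PDE risk. It does not cover wave equations or nonlinearities involving derivatives, such as Burgers' equation.

## C Related works

**PAC-Bayes bounds and regularity.** The closest results are those of Casado et al. (2024) and Nguyen et al. (2026), recalled in Section 2.2. Audibert and Bousquet (2007), Asadi et al. (2018) and Liu (2025) combine information with chaining in a metric on the loss class. Masiha et al. (2021) formulate the largest gap under an information budget as a rate-distortion problem. Inequality (5) is a standard small-set estimate, of the kind used by Bassily et al. (2018). We know of no earlier input-gradient bound with $\mathrm{KL}/m^2$ in place of $\mathrm{KL}/m$, and no earlier determination of the costs in Theorems 3.4 and 4.2.

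**Interpolation and PIML.** Doumèche et al. (2025) show that physics-informed networks can overfit, and Doumèche (2026) studies minimax regression under a residual constraint. Haas et al. (2023) use spikes to obtain benign overfitting in fixed dimension, while Karhadkar et al. (2026) study harmful overfitting in Sobolev spaces. Manoj and Srebro (2023) show that, without a regularity constraint, binary labels can be interpolated in $O(m)$ bits without storing the inputs. Theorem 4.2 shows that an elliptic or parabolic constraint raises the cost by a factor of at least order $\log m$.

**Analytic ingredients.** The scaling of many small holes is classical capacity theory (Rauch and Taylor, 1975; Cioranescu and Murat, 1982). The numbers $4\pi$ and $32\pi^2$ are the sharp exponential-integrability constants of Moser (1971) and Adams (1988). The term $\log m/(4\pi m)$ is the truncated $H^{-1}$ energy that appears in planar matching (Ambrosio et al., 2019). Choosing a frequency cut-off according to the value of a function goes back to Chemin and Xu (1997); see also Rumin (2010). Lemma A.2 follows the decoupling approach to sampled cut norms in Rudelson and Vershynin (2007). What Proposition A.4 adds is to choose the cut-off separately at each sample point and to pay for all these choices with one KL term.
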